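# Short Convergence Proofs for the Lagrangian Barrier Algorithm of Conn, Gould and Toint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained optimization, shifted barrier methods, error bounds, convergence theory.

## Abstract

We give short, self-contained proofs of the two principal theorems on the Lagrangian barrier algorithm of Conn, Gould and Toint, for all the parameter values those theorems allow. The first says that a limit point of the iterates is a Kuhn-Tucker point if an associated set of multipliers is non-empty and bounded. We deduce it from one double geometric series. The second says that, for suitable tolerance exponents, the penalty parameter stays away from zero if the iterates converge to a Kuhn-Tucker point with non-singular Kuhn-Tucker matrices, provided that the shifts are linear in the multipliers or the general constraints are strictly complementary. We deduce it by comparing two consecutive iterations, and do not need Lipschitz second derivatives. A one-variable example shows that the last proviso cannot be dropped.

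## 1 Introduction

This paper concerns the problem

$$\underset{x\in\mathcal B}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\ge 0,\quad 1\le i\le m, \tag{1.1}$$

where $\mathcal B=\{x\in\Re^n \mid x_i\ge0 \text{ for } i\in\mathcal N_b\}$ and $\mathcal N_b\subseteq\{1,\dots,n\}$. Our standing assumption is

**AS1:** $f$ and the $c_i$ have continuous second derivatives on $\mathcal B$.

Conn, Gould and Toint (1997), hereafter CGT, solve (1.1) by approximately minimizing over $\mathcal B$ a sequence of *Lagrangian barrier functions*

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i), \tag{1.2}$$

with positive multiplier estimates $\lambda_i$ and positive shifts $s_i$. Their main result is global convergence (their Theorem 4.2). Their second major result is that the penalty parameter is bounded away from zero (their Theorem 5.3). We prove both. Numbers of CGT's results refer to the 1995 revision of their report, and we keep their labels for the assumptions.

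### 1.1 Background

The function (1.2) is a relative of the modified barrier function of Polyak (1992). The rules that update its parameters come from the augmented Lagrangian method of Conn *et al.* (1991). So does the plan of CGT's analysis, including a lemma that limits the growth of the multipliers. The augmented Lagrangian form of that lemma remains in use (see Borie *et al.*, 2026).

Safeguarded augmented Lagrangian methods build such a limit into the algorithm, which makes their global analysis brief (see Birgin *et al.*, 2026). The local theory of augmented Lagrangian methods has also been recast in terms of error bounds, by Birgin *et al.* (2012), Fernández and Solodov (2012) and Kanzow and Steck (2018). From this work we borrow the idea of controlling the penalty parameter by applying an error bound at consecutive iterates. Its theorems concern quadratic penalty terms and do not cover (1.2).

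Three other ingredients are known, although we prove each where we need it. The error bound of Lemma 5.1 is of the kind given by Pang and Qi (1993) for nonsmooth equations and by Facchinei *et al.* (1998) for Kuhn-Tucker systems. The normalization that bounds the multipliers is the usual argument under a Mangasarian-Fromovitz condition (compare Gauvin, 1977). The tail estimate in Lemma A.1 is Kronecker's lemma for series of non-negative terms.

### 1.2 Motivation

We know of no proofs of the two theorems other than CGT's. Those use a sensitivity theorem, a classification of the variables into dominated and floating types, least-squares multipliers, Taylor estimates along nested subsequences and a simultaneous induction on two error sequences. They take some ninety numbered formulae for one choice of the exponents, the general case being referred to an earlier report.

We replace this machinery by three observations.

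1. The multiplier increments, suitably weighted, are summable over the whole run. This one estimate handles both possible behaviours of the penalty parameter.
2. An algebraic identity bounds the complementarity residual by a power of the penalty parameter times the multiplier increment. The constraints need not be split into classes.
3. Once the penalty parameter is small, an iteration passes the acceptance test whichever branch the preceding iteration took. No induction is needed.

### 1.3 Outline

Sections 2 and 3 fix the notation and recall the algorithm. Sections 4 and 5 state the global and asymptotic results. Section 6 treats two-sided bounds. It also examines three places where CGT's wording has to be made precise, and shows by example that the broader readings are false. The proofs are in the appendices. The two main theorems need only Sections A.1–A.2 and B.1–B.3, and no result from the literature is assumed.

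## 2 Notation

### 2.1 Derivatives

We write $A(x)$ for the Jacobian of $c(x)$. The gradient of the Lagrangian $f(x)-\lambda^Tc(x)$ with respect to $x$ is $g^\ell(x,\lambda)=\nabla f(x)-A(x)^T\lambda$, and its Hessian is $H^\ell(x,\lambda)$. Index sets used as subscripts select components, rows or columns. The norm $\|\cdot\|$ is arbitrary, and factors due to equivalence of norms are absorbed into constants.

### 2.2 Lagrange multiplier estimates

The first-order estimates $\bar\lambda_i=\lambda_is_i/(c_i(x)+s_i)$ are positive wherever $\Psi$ is defined. They satisfy

$$\nabla_x\Psi(x,\lambda,s)=g^\ell(x,\bar\lambda)\quad\text{and}\quad c_i(x)\bar\lambda_i=s_i(\lambda_i-\bar\lambda_i). \tag{2.1}$$

A subscript $k$, as in $\bar\lambda_k$ or $\nabla_x\Psi_k$, denotes evaluation at $(x_k,\lambda_k,s_k)$.

### 2.3 Kuhn-Tucker points

Let $P(x,v)$ be $x$ minus the projection of $x-v$ onto $\mathcal B$, so that

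$$P(x,v)_i=\begin{cases}\min(x_i,v_i)&\text{if } i\in\mathcal N_b,\\ v_i&\text{otherwise.}\end{cases} \tag{2.2}$$

Taking minima componentwise, define the residual

$$R(x,\lambda)=\big(P(x,g^\ell(x,\lambda)),\ \min(c(x),\lambda)\big). \tag{2.3}$$

The map $R$ is continuous. It vanishes exactly when $x$ is a Kuhn-Tucker point of (1.1) with multiplier vector $\lambda$.

### 2.4 Index sets

For a given point $x_*\in\mathcal B$, put

$$\mathcal I^*=\{i\mid c_i(x_*)>0\},\qquad \mathcal A^*=\{i\mid c_i(x_*)\le0\},\qquad \mathcal F_1=\{i\mid i\notin\mathcal N_b\text{ or }x_{*,i}>0\}.$$

If $x_k\to x_*$ and $P(x_k,v_k)\to0$, then (2.2) shows that

$$v_{k,i}=P(x_k,v_k)_i\quad\text{for } i\in\mathcal F_1\text{ and all large }k. \tag{2.4}$$

For this reason our $\mathcal F_1$ coincides with the set that CGT define through floating variables.

## 3 The algorithm

### 3.1 Statement of the algorithm

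**Algorithm 3.1 (CGT)**

**step 0: [Initialization]** Choose positive constants $\eta_s,\omega_s,\alpha_\omega,\beta_\omega,\alpha_\eta,\beta_\eta$, $\alpha_\lambda\le1$, $\tau<1$ and $\mu_0<1$ with

$$\alpha_\eta+(1+\alpha_\lambda)^{-1}>1. \tag{3.1}$$

Choose $\lambda_0>0$ and $x_{-1}\in\mathcal B$ with $c_i(x_{-1})+\mu_0\lambda_{0,i}^{\alpha_\lambda}>0$ for all $i$. Put $\omega_0=\omega_s\mu_0^{\alpha_\omega}$, $\eta_0=\eta_s\mu_0^{\alpha_\eta}$ and $k=0$.

**step 1: [Inner iteration]** With $s_{k,i}=\mu_k\lambda_{k,i}^{\alpha_\lambda}$, find $x_k\in\mathcal B$ satisfying

$$\|P(x_k,\nabla_x\Psi_k)\|\le\omega_k\quad\text{and}\quad c(x_k)+s_k>0. \tag{3.2}$$

**step 2: [Acceptance test]** Go to step 3 if

$$\Big\|\big[c_i(x_k)\bar\lambda_{k,i}/\lambda_{k,i}^{\alpha_\lambda}\big]_{i=1}^m\Big\|\le\eta_k, \tag{3.3}$$

and to step 4 otherwise.

**step 3: [Multiplier update]** Put $\lambda_{k+1}=\bar\lambda_k$, $\mu_{k+1}=\mu_k$, $\omega_{k+1}=\omega_k\mu_k^{\beta_\omega}$ and $\eta_{k+1}=\eta_k\mu_k^{\beta_\eta}$. Start iteration $k+1$ at step 1.

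**step 4: [Penalty reduction]** Put $\lambda_{k+1}=\lambda_k$, $\mu_{k+1}=\tau\mu_k$, $\omega_{k+1}=\omega_s\mu_{k+1}^{\alpha_\omega}$ and $\eta_{k+1}=\eta_s\mu_{k+1}^{\alpha_\eta}$. Start iteration $k+1$ at step 1.

CGT also stop when $P(x_k,\nabla_x\Psi_k)$ and the products $c_i(x_k)\bar\lambda_{k,i}$ fall below given tolerances. As in their analysis, we set those tolerances to zero and consider an infinite run.

### 3.2 Further discussion

Define

$$d_k=\|\bar\lambda_k-\lambda_k\|\quad\text{and}\quad t_k=\eta_k/\mu_k.$$

By (2.1), the test (3.3) is equivalent to

$$d_k\le t_k, \tag{3.4}$$

as CGT point out. We use only this form. It shows that $\|\lambda_{k+1}-\lambda_k\|\le t_k$ at every iteration.

Let $p_k$ be the number of penalty reductions before iteration $k$. Let $j_k$ be the number of multiplier updates since the last of them, or since the start if $p_k=0$. Then

$$\mu_k=\tau^{p_k}\mu_0,\qquad \omega_k=\omega_s\mu_k^{\alpha_\omega+j_k\beta_\omega},\qquad \eta_k=\eta_s\mu_k^{\alpha_\eta+j_k\beta_\eta}. \tag{3.5}$$

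No pair $(p_k,j_k)$ occurs twice, and $\mu_k\le\mu_0<1$. Hence, for any $\gamma,\beta>0$,

$$\sum_{k}\mu_k^{\gamma+j_k\beta}\le\sum_{p\ge0}\sum_{j\ge0}(\tau^p\mu_0)^\gamma\mu_0^{j\beta}<\infty. \tag{3.6}$$

In particular, $\omega_k\to0$.

## 4 Global convergence analysis

Let $x_*$ be a limit point of the iterates. The assumption for global convergence is the following.

**AS2:** The set $\mathcal L_*=\{\lambda\ge0\mid\lambda_{\mathcal I^*}=0,\ g^\ell(x_*,\lambda)_{\mathcal F_1}=0\}$ is non-empty and bounded.

CGT write only "bounded". Every Kuhn-Tucker multiplier at $x_*$ lies in $\mathcal L_*$, so their conclusion cannot hold when this set is empty (see Section 6.2).

We use AS2 only through the implication

$$v\ge0,\quad v_{\mathcal I^*}=0,\quad (A(x_*)^Tv)_{\mathcal F_1}=0\quad\Longrightarrow\quad v=0. \tag{4.1}$$

This follows from AS2 because adding any positive multiple of such a $v$ to a point of $\mathcal L_*$ gives another point of $\mathcal L_*$.

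**Theorem 4.1** (CGT, Theorem 4.2). *Suppose that AS1 holds, that a subsequence $\{x_k\}$, $k\in\mathcal K$, of the iterates of Algorithm 3.1 converges to $x_*$, and that AS2, or just (4.1), holds at $x_*$. Then*

*(i) $x_*$ is a Kuhn-Tucker point of (1.1);*

*(ii) $\{\bar\lambda_k\}$, $k\in\mathcal K$, is bounded, and each of its limit points $\lambda_*$ is a Lagrange multiplier vector at $x_*$;*

*(iii) $\nabla_x\Psi_k\to g^\ell(x_*,\lambda_*)$ along every subsequence of $\mathcal K$ on which $\bar\lambda_k\to\lambda_*$, and along the whole of $\mathcal K$ if $g^\ell(x_*,\lambda_*)$ is the same for all these limit points;*

*(iv) for each $i\in\mathcal I^*$, we have $\bar\lambda_{k,i}=\sigma_{k,i}\lambda_{k,i}$ with $\sigma_{k,i}\to0$ along $\mathcal K$.*

*Part (iv) and the feasibility of $x_*$ hold without AS2 or (4.1).*

**Proof.** See Section A.2.

CGT denote the limit in (iii) by $g^\ell_*$, leaving its dependence on $\lambda_*$ implicit. Our wording gives convergence along $\mathcal K$ whenever that symbol is unambiguous. In every other case the gradients have two distinct limit points.

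## 5 Asymptotic convergence analysis

We turn to the penalty parameter, beginning with a second-order assumption.

**AS5:** The point $x_*$ is a Kuhn-Tucker point with multiplier vector $\lambda_*$, and the matrix

$$\begin{pmatrix}H^\ell(x_*,\lambda_*)_{\mathcal J,\mathcal J}&(A(x_*)_{\mathcal A,\mathcal J})^T\\ A(x_*)_{\mathcal A,\mathcal J}&0\end{pmatrix} \tag{5.1}$$

is non-singular for all index sets satisfying

$$\mathcal F_1\subseteq\mathcal J\subseteq\{i\mid g^\ell(x_*,\lambda_*)_i=0\}\quad\text{and}\quad\{i\mid\lambda_{*,i}>0\}\subseteq\mathcal A\subseteq\mathcal A^*. \tag{5.2}$$

These are the index sets of CGT's AS5. The assumption gives an error bound that does not involve the algorithm.

**Lemma 5.1** *Suppose that AS1 and AS5 hold, and put $z_*=(x_*,\lambda_*)$. There is a constant $\kappa_0$ such that $\|z-z_*\|\le\kappa_0\|R(z)\|$ for all $z\in\mathcal B\times\Re^m$ sufficiently close to $z_*$.*

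**Proof.** See Section B.1.

To apply it to the iterates we need the first, and sometimes the second, of the following assumptions.

**AS6:** The whole sequence $\{x_k\}$ converges to $x_*$.

**AS7:** There is no index $i$ with $c_i(x_*)=\lambda_{*,i}=0$.

CGT phrase AS6 in terms of a single limit point and use it in the sense above (see their Lemma 5.2 and our Section 6.2).

**Lemma 5.2** *Suppose that AS1, AS5 and AS6 hold, and that either*

*(i) $\alpha_\lambda=1$ and $\chi=\frac12$, or*

*(ii) AS7 holds and $\chi=1$.*

*Then $\{d_k\}$ is bounded, and there is a constant $\kappa$ such that, for all large $k$,*

$$\|x_k-x_*\|+\|\bar\lambda_k-\lambda_*\|\le\kappa(\omega_k+\mu_k^\chi d_k). \tag{5.3}$$

**Proof.** See Section B.2.

The second main theorem follows from this estimate.

**Theorem 5.3** (contains CGT, Theorem 5.3). *Suppose that the assumptions of Lemma 5.2 hold and that*

$$\alpha_\eta<1,\qquad\beta_\eta<\chi,\qquad\alpha_\eta\le\alpha_\omega,\qquad\beta_\eta\le\beta_\omega. \tag{5.4}$$

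*Then $\mu_k$ equals a constant $\mu_{\min}>0$ for all large $k$, and so $\mu_k\ge\mu_{\min}$ for all $k$.*

**Proof.** See Section B.3.

CGT require $\alpha_\eta<\min(1,\alpha_\omega)$ and $\beta_\eta<\min(\chi,\beta_\omega)$, which imply (5.4). They also assume a bound on $\alpha_\eta+\beta_\eta$ and Lipschitz continuity of the second derivatives (their AS4). We use neither.

**Corollary 5.4** *Under the assumptions of Theorem 5.3, $(x_k,\bar\lambda_k)$ converges R-linearly to $(x_*,\lambda_*)$, with R-factor at most $\mu_{\min}^{\beta_\eta}$.*

**Proof.** For large $k$ we have $d_k\le\eta_k/\mu_{\min}$ and $\eta_{k+1}=\mu_{\min}^{\beta_\eta}\eta_k$. Also $\omega_k=O(\eta_k)$, by (3.5) and (5.4). Substitute these in (5.3). ∎

CGT leave open what happens when $\alpha_\lambda<1$ and AS7 fails. The next result shows that the conclusion of Theorem 5.3 can then be false. It also shows that the constant $\frac12$ in case (i) cannot be increased.

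**Theorem 5.5** *Apply Algorithm 3.1, with exact inner minimization, to $f(x)=\frac12x^2$ and $c(x)=x$ on $\mathcal B=\Re$. Suppose either that $\alpha_\lambda<1$, or that $\alpha_\lambda=1$, $\beta_\eta>\frac12$ and $\mu_0^{\beta_\eta-1/2}<\frac12$. Then AS1, AS5 and AS6 hold with $x_*=\lambda_*=0$, but $\mu_k\to0$.*

**Proof.** See Section B.4.

## 6 Further comments

### 6.1 The general problem

Let $\mathcal B=\{x\mid l\le x\le u\}$, and put $\mathcal F_1=\{i\mid l_i<x_{*,i}<u_i\}$. Our proofs use only three facts about the projection:

- $P$ is continuous;
- $R$ vanishes exactly at Kuhn-Tucker pairs;
- each $P(x,v)_i$ equals either $v_i$ or $x_i$ minus one of its bounds.

All three remain true. Theorems 4.1 and 5.3 therefore hold for two-sided bounds, with $x_i-l_i$ or $x_i-u_i$ in place of $x_i$ in Section B.1.

### 6.2 The wording of the original statements

The following examples justify our readings of AS2, of Theorem 4.1(iii) and of AS6. They are not used in the proofs. None of them triggers the stopping test with zero tolerances.

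*The set in AS2 must be non-empty.* Take $f(x)=x$, $c(x)=-x^2$ and $\mathcal B=\Re$, and minimize each barrier function exactly. The shifts are bounded, by Lemma A.1, and $x_k^2<s_k$. Thus $\{x_k\}$ is bounded, and since its limit points are feasible, $x_k\to0$. The set $\mathcal L_*$ is empty, hence bounded, but $0$ is not a Kuhn-Tucker point.

*The gradients need not converge along all of $\mathcal K$.* Take $f(x)=2x_1+3x_2$, $c(x)=(x_1,\,x_1+x_2)$ and $\mathcal N_b=\{2\}$. Use the maximum norm, $\lambda_0=(1,1)$, $\omega_s=\alpha_\omega=\alpha_\eta=1$ and $\eta_s=\frac15$. Let $\theta_k$ alternate between $\frac14$ and $\frac13$, and put

$$x_k=\mu_k\left(\frac{-\theta_k}{1+\theta_k},\ \frac{2\theta_k}{1-\theta_k^2}\right).$$

As long as only step 4 has been taken, $\bar\lambda_k=(1+\theta_k,1-\theta_k)$ and $\nabla_x\Psi_k=(0,2+\theta_k)$. Then (3.2) holds and $d_k=\theta_k>\frac15=t_k$, so step 4 is taken again. Thus $x_k\to0$ while the gradients oscillate. AS2 holds, since $\mathcal L_*=\{\lambda\ge0\mid\lambda_1+\lambda_2=2\}$.

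*AS6 must exclude escape to infinity.* Take $f(x)=x$ on $\mathcal B=\Re$, with $c_2\equiv1$ and $\lambda_0=(1,1)$. Let $c_1$ be smooth with bounded third derivative, equal to $x$ on $[-1,1]$ and to $2(x-4h)$ on $[4h-1,4h+1]$ for $h=1,2,\dots$. While $\lambda_{k,1}\in\{\frac12,1\}$, the barrier function has a stationary point in each of these intervals, with $\bar\lambda_{k,1}=1$ in the first and $\bar\lambda_{k,1}=\frac12$ in the others. Choose the first interval for even $k$, and $h=k$ for odd $k$. Then $\bar\lambda_k$ does not converge, so $\mu_k\to0$ by Lemma A.1. Yet $0$ is the only limit point of $\{x_k\}$, and AS5 and AS7 hold there.

# Appendix

## A Details of proofs from Section 4

### A.1 An auxiliary lemma

The conclusion in alternative (b) below is CGT's growth estimate (their Lemma B.1), here for general exponents.

**Lemma A.1** *In any infinite run of Algorithm 3.1, either*

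*(a) $\mu_k$ is eventually constant, and $\lambda_k$ and $\bar\lambda_k$ converge to a common limit; or*

*(b) $\mu_k\to0$, and $\mu_k\lambda_{k,i}^{1+\alpha_\lambda}\to0$ for every $i$.*

**Proof.** Put $q=1/(1+\alpha_\lambda)$. By (3.1), $\gamma=\alpha_\eta+q-1$ is positive. Hence (3.5) and (3.6) give

$$\sum_k\mu_k^q\|\lambda_{k+1}-\lambda_k\|\le\sum_k\mu_k^qt_k=\eta_s\sum_k\mu_k^{\gamma+j_k\beta_\eta}<\infty. \tag{A.1}$$

If $\mu_k$ is eventually constant, then $\{\lambda_k\}$ converges by (A.1), and $\bar\lambda_k=\lambda_{k+1}$ for large $k$. This is (a).

Otherwise $\mu_k\to0$. Since $\mu_k$ never increases, for $k>l$ we have

$$\mu_k^q\|\lambda_k\|\le\mu_k^q\|\lambda_l\|+\sum_{h\ge l}\mu_h^q\|\lambda_{h+1}-\lambda_h\|.$$

Letting $k\to\infty$ and then $l\to\infty$ gives $\mu_k^q\lambda_k\to0$, which is (b). ∎

### A.2 Proof of Theorem 4.1

All limits are taken along $\mathcal K$.

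*Feasibility and (iv).* Fix $i$ with $c_i(x_*)\ne0$. We claim that

$$w_k:=\lambda_{k,i}s_{k,i}=\mu_k\lambda_{k,i}^{1+\alpha_\lambda}\to0.$$

In case (b) of Lemma A.1 this is given. In case (a), (2.1) shows that $c_i(x_k)\bar\lambda_{k,i}\to0$. The common limit of $\bar\lambda_{k,i}$ and $\lambda_{k,i}$ is therefore zero, and the claim follows.

Since $s_{k,i}^{1+\alpha_\lambda}=\mu_kw_k^{\alpha_\lambda}$, we also have $s_{k,i}\to0$. The inequality $c_i(x_k)+s_{k,i}>0$ now forces $c_i(x_*)>0$, and so

$$\sigma_{k,i}=\frac{s_{k,i}}{c_i(x_k)+s_{k,i}}\to0\quad\text{and}\quad\bar\lambda_{k,i}=\frac{w_k}{c_i(x_k)+s_{k,i}}\to0.$$

Thus $x_*$ is feasible, (iv) holds, and $\bar\lambda_{k,\mathcal I^*}\to0$.

*Boundedness.* By (2.1), (3.2) and $\omega_k\to0$,

$$P(x_k,g^\ell(x_k,\bar\lambda_k))\to0. \tag{A.2}$$

Hence $(\nabla f(x_k)-A(x_k)^T\bar\lambda_k)_{\mathcal F_1}\to0$, by (2.4). Suppose that $\|\bar\lambda_k\|\to\infty$ on a subsequence, and divide by $\|\bar\lambda_k\|$. Any limit point $v$ of $\bar\lambda_k/\|\bar\lambda_k\|$ on that subsequence is a unit vector with $v\ge0$, $v_{\mathcal I^*}=0$ and $(A(x_*)^Tv)_{\mathcal F_1}=0$. This contradicts (4.1), so $\{\bar\lambda_k\}$ is bounded.

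*Passage to the limit.* Let $\lambda_*$ be any limit point of $\{\bar\lambda_k\}$. We have $c(x_*)\ge0$, $\lambda_*\ge0$ and $\lambda_{*,\mathcal I^*}=0$, so $\min(c(x_*),\lambda_*)=0$. Together with (A.2), this gives $R(x_*,\lambda_*)=0$, which proves (i) and (ii). Part (iii) follows from $\nabla_x\Psi_k=g^\ell(x_k,\bar\lambda_k)$, the continuity of $g^\ell$ and the boundedness of $\{\bar\lambda_k\}$. ∎

## B Details of proofs from Section 5

### B.1 Proof of Lemma 5.1

If the lemma is false, there are points $z_l\to z_*$ with $z_l\ne z_*$ and $R(z_l)=o(\|z_l-z_*\|)$. Pass to a subsequence on which each minimum in (2.2) and (2.3) is always attained by the same argument. Then $R(z_l)=G(z_l)$ for one continuously differentiable map $G$, whose components are

$$g^\ell(x,\lambda)_i\ \ (i\in\mathcal J),\qquad x_i\ \ (i\notin\mathcal J),\qquad c_i(x)\ \ (i\in\mathcal A),\qquad\lambda_i\ \ (i\notin\mathcal A).$$

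Here $\mathcal J$ and $\mathcal A$ are fixed, and $\mathcal J$ contains every index outside $\mathcal N_b$. By continuity $G(z_*)=0$. Read componentwise, this equation gives the four inclusions in (5.2).

If $G'(z_*)(u,v)=0$, then $u$ vanishes outside $\mathcal J$, $v$ vanishes outside $\mathcal A$, and $(u_{\mathcal J},-v_{\mathcal A})$ lies in the null space of (5.1). By AS5, $G'(z_*)$ is therefore non-singular. The expansion

$$R(z_l)=G'(z_*)(z_l-z_*)+o(\|z_l-z_*\|)$$

now contradicts the choice of the $z_l$. ∎

### B.2 Proof of Lemma 5.2

Taking $\mathcal J=\mathcal F_1$ and $\mathcal A=\mathcal A^*$ in AS5 shows that the rows of $A(x_*)_{\mathcal A^*,\mathcal F_1}$ are linearly independent. So (4.1) holds, and $\lambda_*$ is the only multiplier vector at $x_*$. Theorem 4.1(ii) then gives $\bar\lambda_k\to\lambda_*$. Each $\lambda_k$ is either $\lambda_0$ or an earlier $\bar\lambda_h$, so $\{\lambda_k\}$ and $\{d_k\}$ are bounded.

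By Lemma 5.1 and (3.2), it remains to show for each $i$ that

$$|\min(c_i(x_k),\bar\lambda_{k,i})|=O(\mu_k^\chi d_k). \tag{B.1}$$

Drop the indices $k$ and $i$, and put $\delta=\lambda-\bar\lambda$. Then (2.1) reads $c\bar\lambda=\mu\lambda^{\alpha_\lambda}\delta$.

In case (i), $\alpha_\lambda=1$, and the identity can be rewritten as

$$(c-\mu\delta)\,\bar\lambda=\mu\delta^2.$$

Since $\bar\lambda>0$, both factors on the left are non-negative, and the smaller is at most $\sqrt\mu\,|\delta|$. Replacing $c-\mu\delta$ by $c$ changes their minimum by at most $\mu|\delta|$. Hence $|\min(c,\bar\lambda)|\le2\sqrt\mu\,|\delta|$.

In case (ii), $\max(c,\bar\lambda)$ has a positive limit, by AS7. Hence

$$|\min(c,\bar\lambda)|=\frac{\mu\lambda^{\alpha_\lambda}|\delta|}{\max(c,\bar\lambda)}=O(\mu|\delta|).$$

This proves (B.1) in both cases. ∎

### B.3 Proof of Theorem 5.3

Put $r=\omega_s/\eta_s$. By (3.5) and (5.4), $\omega_k\le r\eta_k$ for every $k$.

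Suppose that $\mu_k\to0$. Since $\alpha_\eta<1$ and $\beta_\eta<\chi$, every sufficiently large $k$ satisfies

$$\sup_h d_h\le\eta_s\mu_k^{\alpha_\eta-1}\quad\text{and}\quad\kappa(2r+1)\mu_k^{\chi-\beta_\eta}\le\tfrac12, \tag{B.2}$$

and (5.3) holds at both $k$ and $k-1$. We show that every such iteration passes the test (3.4). Write $\mu=\mu_k$.

If iteration $k-1$ ended in step 4, then $t_k=\eta_s\mu^{\alpha_\eta-1}\ge d_k$, by (B.2).

If it ended in step 3, then $\lambda_k=\bar\lambda_{k-1}$, $\mu_{k-1}=\mu$, $d_{k-1}\le t_{k-1}$ and $t_k=\mu^{\beta_\eta}t_{k-1}$. Moreover,

$$\omega_k\le\omega_{k-1}\le r\mu t_{k-1}\le r\mu^\chi t_{k-1}.$$

Using (5.3) twice and then (B.2), we obtain

$$\begin{aligned}
d_k&\le\|\bar\lambda_k-\lambda_*\|+\|\bar\lambda_{k-1}-\lambda_*\|\\
&\le\kappa\mu^\chi d_k+\kappa(2r+1)\mu^\chi t_{k-1}\\
&\le\tfrac12d_k+\tfrac12t_k.
\end{aligned}$$

So again $d_k\le t_k$.

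Step 4 is therefore taken only finitely often, which contradicts $\mu_k\to0$. Hence $\mu_k$ is eventually constant. ∎

### B.4 Proof of Theorem 5.5

The matrices (5.1) are $(1)$ and $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so AS5 holds. Each barrier function has a unique minimizer, at which $x_k=\bar\lambda_k>0$. In particular the stopping test is never met. By (2.1),

$$x_k^2=\bar\lambda_k^2=\mu_k\lambda_k^{\alpha_\lambda}(\lambda_k-\bar\lambda_k). \tag{B.3}$$

Thus $\bar\lambda_k<\lambda_k\le\lambda_0$ and $x_k^2\le\mu_k\lambda_0^{1+\alpha_\lambda}$. It is therefore enough to prove that $\mu_k\to0$, since AS6 then follows.

Suppose instead that $\mu_k=\mu$ for all large $k$. For those $k$, $\lambda_{k+1}=\bar\lambda_k$. The decreasing sequence $\{\lambda_k\}$ has limit zero by (B.3), so

$$\lambda_k=\sum_{h\ge k}d_h\le\sum_{h\ge k}t_h=O(\mu^{k\beta_\eta}). \tag{B.4}$$

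On the other hand, (B.3) shows that the ratios $\rho_k=\lambda_{k+1}/\lambda_k\in(0,1)$ satisfy

$$\lambda_k^{1-\alpha_\lambda}\rho_k^2=\mu(1-\rho_k).$$

If $\alpha_\lambda<1$, this gives $\rho_k\to1$. If $\alpha_\lambda=1$, then $\rho_k$ is the positive root of $\rho^2=\mu(1-\rho)$, which is at least $\frac12\sqrt\mu$, and $\frac12\sqrt\mu>\mu^{\beta_\eta}$ by hypothesis. In either case $\lim\lambda_k^{1/k}=\lim\rho_k>\mu^{\beta_\eta}$, contradicting (B.4). ∎
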